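# A short proof of the error estimate for minimizing the maximum cost with Lipschitz data

Claude

*Autonomous unpublished manuscript*

## Abstract

Di Marco and González proved that a fully discrete scheme for minimizing the maximum cost along a trajectory has error $O(\sqrt k)$ when the time step $h$ is comparable to the mesh size $k$. We prove their theorem by one expansion of a square and one backward induction, and obtain an explicit bound of order $\sqrt h+k/\sqrt h$. The dynamics is bounded, the data are Lipschitz in the state, trajectories remain in the domain, and Euler steps remain in the meshed region. The cost may depend on the control, and no convexity or shape regularity of the mesh is needed.

## Résumé

Nous donnons une preuve courte de l'estimation $O(\sqrt k)$ de Di Marco et González pour la minimisation du coût maximum, lorsque $h$ est comparable à $k$. La dynamique est bornée, les données sont lipschitziennes en l'état, et les trajectoires et les pas d'Euler restent respectivement dans le domaine et dans le maillage.

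**Keywords:** *minimax control, semi-Lagrangian scheme, error estimate, extremal shift.*

**AMS Classification:** 49M25, 49L20, 65M15

## 1 Introduction and description of the problem

### 1.1 Description of the problem

Let $\mathcal U(t,t')$ be the set of measurable controls $\alpha:[t,t']\to A$. The response to a control, starting from $z\in\Omega\subseteq\mathbb R^r$, is the solution of

$$y'(s)=g(y(s),\alpha(s)),\qquad y(t)=z. \tag{1}$$

The function to be computed is, for $0\le t<T$,

$$u(t,z)=\inf_{\alpha\in\mathcal U(t,T)}\ \operatorname*{ess\,sup}_{s\in[t,T]}f(y(s),\alpha(s)),\qquad u(T,z)=\inf_{a\in A}f(z,a). \tag{2}$$

Barron and Ishii [3] characterized $u$ by a Bellman equation. Di Marco and González [7, Theorem 3.2] showed that the scheme (5) below approximates it with error $O(\sqrt k)$; the journal version is [8]. The proof in [7] treats time and space separately and uses thirteen lemmas. It replaces controls by step functions on two time scales, and then compares mollified functions with solutions of several perturbed schemes.

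Another route to order $1/2$ is to double the variables in the Bellman equation [5, 6]. It is followed in [4] for maximum costs that do not depend on the control. When $f$ does depend on the control, the Hamiltonian of [3] is in general discontinuous, and that argument does not apply as it stands.

Here we compare one step of the scheme directly with one step of the control problem, started at a different point. The use of two points comes from [5, 6]. The choice of a control by the sign of a scalar product is the extremal shift of Krasovskii and Subbotin [11]; for related estimates of order $1/2$ for differential inclusions, see [9, 10]. The closest work in method is that of Averboukh, who proves mean-square versions of the extremal shift for continuous-time Markov games with terminal payoff ([1, Lemma 2], [2, Lemma 4]). Reading interpolation weights as transition probabilities is classical [12].

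What we add is to select the discrete control among the values of the given measurable control, outside any prescribed null set. This preserves the essential supremum in (2). A single induction then covers both discretizations and both signs of the error. No result from the references is used in the proofs.

Under the assumptions of §1.2.1 and §2.1, the paper proceeds as follows.

In §2, we prove the theorem of Di Marco and González, with an explicit constant.

In §3, we deduce its extension to accumulated costs.

In §4, we check on an example that the order $\sqrt k$ cannot be improved.

### 1.2 The value function

#### 1.2.1 Technical assumptions

Norms are Euclidean, and $A\subseteq\mathbb R^\nu$ is nonempty. For all $x,z\in\Omega$ and $a\in A$, we assume:

**A₁)** $\|g(x,a)\|\le M_g$ and $\|g(x,a)-g(z,a)\|\le L_g\|x-z\|$.

**A₂)** $|f(x,a)-f(z,a)|\le L_f\|x-z\|$.

**A₃)** $f(x,\cdot)$ and $g(x,\cdot)$ are bounded Borel functions.

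**A₄)** For every initial condition and every control, (1) has a solution that remains in $\Omega$ up to time $T$.

**Remark 1.1** The hypotheses of [7] imply these. There $\Omega$ is open, $A$ is compact, and $f,g$ are also bounded and uniformly continuous. If the mesh has nodes on $\partial\Omega$, extend $f,g$ by continuity and replace $\Omega$ by $\overline\Omega$. Assumption A₄ persists, since by Gronwall's inequality the responses from points $z_i\to z$ converge uniformly to a response from $z$.

#### 1.2.2 Dynamic programming

The only property of $u$ that we need is the following principle [3]: for $t<t'\le T$,

$$u(t,z)=\inf_{\alpha\in\mathcal U(t,t')}\max\Big\{\operatorname*{ess\,sup}_{s\in[t,t']}f(y(s),\alpha(s)),\ u(t',y(t'))\Big\}. \tag{3}$$

To see it for $t'<T$, split the essential supremum in (2) at $t'$ and take the infimum over the second piece of the control first. For $t'=T$, the second entry of the maximum is redundant, because $f(y(s),\alpha(s))\ge u(T,y(T))-L_fM_g(T-s)$ for every $s$.

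## 2 Fully discrete solutions

### 2.1 Elements of the discrete problem

Let $h=T/\mu$, with $\mu$ a positive integer. Take a triangulation with vertex set $V_k=\{x^j\}\subseteq\Omega$, whose simplices have diameter at most $k$. As in [7], assume that $x+hg(x,a)$ lies in one of the simplices whenever $x\in V_k$ and $a\in A$. Its barycentric coordinates $\gamma_j(x,a)\ge0$ satisfy

$$\begin{gathered}\sum_j\gamma_j(x,a)=1,\qquad \sum_j\gamma_j(x,a)\,x^j=x+hg(x,a),\\ \|x^j-x-hg(x,a)\|\le k\quad\text{whenever }\gamma_j(x,a)>0.\end{gathered} \tag{4}$$

Nothing else about the mesh is used. Thus $V_k$ may be any subset of $\Omega$ equipped with finitely supported nonnegative weights satisfying (4).

The fully discrete solution is defined on $V_k$ by $u_k^h(\mu,x)=\inf_{a\in A}f(x,a)$ and, for $0\le n<\mu$,

$$u_k^h(n,x)=\inf_{a\in A}\max\Big\{f(x,a),\ \sum_j\gamma_j(x,a)\,u_k^h(n+1,x^j)\Big\}. \tag{5}$$

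In the setting of [7] these infima are attained, and (5) is the scheme (71) of that paper.

### 2.2 Central result

#### 2.2.1 Rate of convergence

Put

$$q=1+3L_gh,\qquad \delta=k+2M_gh,\qquad E_m(x,z)=2L_f\sqrt{q^m\big(\|x-z\|^2+m\delta^2\big)}.$$

The statement suited to induction lets the two problems start at different points.

**Theorem 2.1** *Assume A₁–A₄ and (4). For all $n=0,\dots,\mu$, $x\in V_k$ and $z\in\Omega$,*

$$|u_k^h(n,x)-u(nh,z)|\le E_{\mu-n}(x,z). \tag{6}$$

The theorem of Di Marco and González is the case $z=x$.

**Theorem 2.2** *Assume A₁–A₄ and (4). For all $n=0,\dots,\mu$ and $x\in V_k$,*

$$|u_k^h(n,x)-u(nh,x)|\le 2L_f\sqrt T\,e^{3L_gT/2}\Big(\frac{k}{\sqrt h}+2M_g\sqrt h\Big). \tag{7}$$

*In particular, if $c_1k\le h\le c_2k$ with $c_1,c_2>0$, the error is at most $C\sqrt k$, where*

$$C=2L_f\sqrt T\,e^{3L_gT/2}\big(c_1^{-1/2}+2M_gc_2^{1/2}\big).$$

**Proof:** Take $z=x$ in (6), and use $\mu-n\le T/h$ and $q^{\mu-n}\le e^{3L_gT}$. □

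#### 2.2.2 An auxiliary property

**Lemma 2.1** *Let $x\in V_k$, and let $y(\cdot)$ be the response to $\alpha\in\mathcal U(t,t+h)$, going from $z=y(t)$ to $z^+=y(t+h)$. For all $s$ in some subset of $[t,t+h]$ of positive measure, the value $a=\alpha(s)$ satisfies*

$$\sum_j\gamma_j(x,a)\,\|x^j-z^+\|^2\le q\big(\|x-z\|^2+\delta^2\big). \tag{8}$$

**Proof:** Let $p=x-z$ and $d=z^+-z$. By (1), the function

$$s\mapsto\langle p,\ hg(y(s),\alpha(s))-d\rangle$$

has integral zero over $[t,t+h]$. It is therefore nonpositive on a set of positive measure. Fix $s$ in that set, and let $a=\alpha(s)$ and $\gamma_j=\gamma_j(x,a)$.

Write $x^j-z^+=p+w_j$, where $w_j=x^j-x-d$. By (4) and $\|d\|\le M_gh$, we have $\|w_j\|\le\delta$ whenever $\gamma_j>0$. Using (4), the choice of $s$, and $\|x-y(s)\|\le\|p\|+M_gh$ in turn, we get

$$\begin{aligned}2\sum_j\gamma_j\langle p,w_j\rangle&=2\langle p,\ hg(x,a)-d\rangle\\&\le 2h\langle p,\ g(x,a)-g(y(s),a)\rangle\\&\le 2hL_g\|p\|\big(\|p\|+M_gh\big)\ \le\ 3hL_g\big(\|p\|^2+\delta^2\big).\end{aligned}$$

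The last step uses $2M_gh\|p\|\le\delta\|p\|\le\|p\|^2+\delta^2$. Expanding $\sum_j\gamma_j\|p+w_j\|^2$ now gives (8). □

#### 2.2.3 Proof of Theorem 2.1

For $n=\mu$, (6) follows from A₂. Let $n<\mu$ and assume (6) at level $n+1$. Fix $x\in V_k$ and $z\in\Omega$, and put $t=nh$, $m=\mu-n\ge1$ and $\varepsilon=E_m(x,z)$.

Let $S(a)$ be the maximum in (5), and let $R(\alpha)$ be the maximum in (3) with $t'=t+h$. Then

$$u_k^h(n,x)=\inf_aS(a),\qquad u(t,z)=\inf_\alpha R(\alpha).$$

We compare the two maxima entry by entry. Let $\alpha\in\mathcal U(t,t+h)$ have response $y(\cdot)$ from $z$ to $z^+$. For every $a\in A$ and $s\in[t,t+h]$,

$$|f(x,a)-f(y(s),a)|\le L_f\big(\|x-z\|+\delta\big)\le\varepsilon. \tag{9}$$

If $a$ satisfies (8), the induction hypothesis and the concavity of the square root give

$$\begin{aligned}\Big|\sum_j\gamma_j(x,a)\,u_k^h(n+1,x^j)-u(t+h,z^+)\Big|&\le\sum_j\gamma_j(x,a)\,E_{m-1}(x^j,z^+)\\&\le2L_f\sqrt{q^{m-1}\big(q(\|x-z\|^2+\delta^2)+(m-1)\delta^2\big)}\\&\le\varepsilon.\end{aligned} \tag{10}$$

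1. Given $\alpha$, Lemma 2.1 provides an instant $s$ at which $a=\alpha(s)$ satisfies (8) and $f(y(s),\alpha(s))$ does not exceed its essential supremum on $[t,t+h]$. Indeed, the second condition excludes only a null set. By (9) and (10), $S(a)\le R(\alpha)+\varepsilon$.

2. Given $a$, take the constant control $\alpha\equiv a$. By Lemma 2.1, its only value $a$ satisfies (8). By (9) and (10), $R(\alpha)\le S(a)+\varepsilon$.

Hence $|\inf S-\inf R|\le\varepsilon$, which is (6) at level $n$. □

**Remark 2.1** Suppose that Euler steps from points of $\Omega$ remain in $\Omega$. Take $k=0$, $V_0=\Omega$, and a single unit weight at $x+hg(x,a)$. Then (7) is the $O(\sqrt h)$ estimate for the discrete time scheme [7, Theorem 2.1].

## 3 Generalization to accumulated costs

Let $b:\Omega\times A\to\mathbb R$ be Borel in $a$, bounded by $M_b$, and $L_b$-Lipschitz in $x$. Following [7, §4], define $\hat u$ by (2) with the cost

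$$\operatorname*{ess\,sup}_{s\in[t,T]}\Big\{\int_t^sb(y(\theta),\alpha(\theta))\,d\theta+f(y(s),\alpha(s))\Big\}.$$

Define $\hat u_k^h$ by adding $hb(x,a)$ to the second entry of the maximum in (5). The final conditions are unchanged.

**Theorem 3.1** *Assume A₁–A₄ and (4), and let $b$ be as above. Then Theorem 2.2 holds for $\hat u$ and $\hat u_k^h$, with $L_f,L_g,M_g$ replaced by $L_f+1$, $L_g+L_b$, $M_g+M_b$.*

**Proof:** Consider the state $(x,\xi)\in\Omega\times\mathbb R$, with dynamics $(g,b)$ and cost $\xi+f(x,a)$. These data satisfy A₁–A₄ with the stated constants, and their value function is $\xi+\hat u(t,x)$.

Take $V_k\times\mathbb R$ as the set of nodes. From $(x,\xi)$, give the weight $\gamma_j(x,a)$ to the node $(x^j,\xi+hb(x,a))$. Then (4) holds with the same $k$. By backward induction, the solution of (5) is $\xi+\hat u_k^h(n,x)$. Apply Theorem 2.2. □

## 4 Optimality of the estimate

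It is observed in [7, §5] that the maximum over time can create a corner in $u$, so that smooth data do not improve the rate. The following example uses the same mechanism and can be checked directly.

Let $\Omega=\mathbb R^2$ and $T=1$, with a single control value, and set

$$g=(1,1),\qquad f(x)=\psi(x_1-x_2)\cos\big(\pi(x_1+x_2)\big).$$

Here $\psi$ is smooth, compactly supported, and equal to the identity on $[-2,2]$. Adding a constant makes $f\ge0$, as required in [7], without changing the error. The trajectory from the origin stays on the diagonal, so $u(0,0)=0$.

Let $h=1/(2\ell)$, with $\ell$ a positive integer. Take the nodes $2h\mathbb Z^2$ and cut each square along its diagonal of slope $-1$, so that $k=2\sqrt2\,h$. The weights from $x$ are then $1/2$ at $x+(2h,0)$ and $1/2$ at $x+(0,2h)$.

Let $X_n$ be the random walk from the origin with these transition probabilities. Its coordinates have sum $2nh$ and difference $2hW_n$, where $W_n$ is a simple symmetric random walk. Therefore

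$$f(X_\ell)=-2hW_\ell,\qquad f(X_{2\ell})=2hW_{2\ell}.$$

By (5), $U_n=u_k^h(n,X_n)$ is a supermartingale and $U_n\ge f(X_n)$. Hence $U_\ell\ge-2hW_\ell$, and also $U_\ell\ge\mathbb E[2hW_{2\ell}\mid X_0,\dots,X_\ell]=2hW_\ell$.

Since $\mathbb EW_\ell^2=\ell$ and $\mathbb EW_\ell^4\le3\ell^2$, Hölder's inequality gives $\mathbb E|W_\ell|\ge\sqrt{\ell/3}$. Consequently,

$$u_k^h(0,0)-u(0,0)\ \ge\ \mathbb EU_\ell\ \ge\ 2h\,\mathbb E|W_\ell|\ \ge\ \sqrt{2h/3}\ \ge\ \tfrac13\sqrt k.$$

## 5 Conclusions

In one step, the scheme can follow any measurable control while adding only $O((h+k)^2)$ to the mean squared distance, apart from a factor $1+O(h)$. Over $T/h$ steps, this produces an error of order $(h+k)/\sqrt h$. The argument needs no intermediate discrete problem, no regularization, no Bellman equation, and no regularity estimate for $u$ or $u_k^h$.
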